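\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Small-Gain Theorem under High-Relative-Degree Safety Constraints: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the small-gain theorem of Lyu, Xu and Hong for two interconnected systems with high-relative-degree barrier functions, and corrects its stability claim. The invariant set of that theorem is regarded as one member of a nested family. The small-gain condition makes the barrier inequalities strict on every face of these sets, and one first-contact argument then confines each solution to a shrinking member of the family. Under the original hypotheses, this yields input-to-state safety, invariance of the original set, and an input-to-state stability (ISS) estimate for the constraint violation on the whole interval of existence. ISS in the Euclidean distance follows for forward complete systems whose constraint violation is comparable with that distance. The original proof also uses this comparability. An example shows that it does not follow from the original hypotheses, and that the ISS claim is false without it.
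\end{abstract}

\section{Introduction}

A control system is safe when its state respects prescribed constraints at all times. Barrier functions certify this property through a differential inequality \cite{prajna,ames}. When the input acts on a constraint only after several differentiations, one inequality is replaced by a chain of them \cite{tan,xiao}. The loss of safety caused by a disturbance is measured by input-to-state safety (ISSf) and is estimated with ISSf-barrier functions (ISSf-BFs) \cite{kolathaya}.

Small-gain theorems transfer such properties from subsystems to their interconnection. For input-to-state stability (ISS) there are two standard methods. The trajectory method \cite{jtp} substitutes the estimates of the subsystems into one another. The Lyapunov method \cite{jmw,drw} builds a sufficiently regular path along which the gains contract, and uses it to form a max-type Lyapunov function. Related constructions for monotone systems appear in \cite{rkw,rrd}.

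Both methods have been adapted to safety. For relative degree one, a min-type barrier function was constructed in \cite{lyu1}. For arbitrary relative degree, Lyu, Xu and Hong \cite[Theorem 2]{lyu2} used the trajectory method.\footnote{All references to \cite{lyu2} concern the arXiv version of April 2022.} Their proof closes the feedback loop three times, for boundedness, invariance and convergence, and it draws on results from \cite{tan} and \cite{jtp}. Recently, Wang, Liu and Jiang \cite{wang} obtained a trajectory-based ISSf small-gain theorem for general networks by an induction over a sequence of time instants.

The aim here is to prove the theorem of \cite{lyu2} by one-variable calculus, with the same small-gain condition and the same invariant set. The contributions are the following.
\begin{itemize}
\item We observe that the thresholds defining the invariant set of \cite{lyu2}, viewed as functions of the input magnitude, already form a path of strict decay. No path has to be constructed or smoothed.
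\item We move along this path at an explicit speed and show that no solution can fall behind. Boundedness of the constraint violation, invariance and convergence are all read from this one estimate.
\item We show that the claim of ISS in the Euclidean distance is false as printed in \cite{lyu2}, and prove it under the distance bounds (\ref{eq:dist}) that the original proof uses. We also show that the claim on the interval of existence holds as literally stated but is not a continuation criterion.
\end{itemize}

Section \ref{sec:issf} describes the setting. Section \ref{sec:sg} states two lemmas and the theorem, whose proofs occupy Appendices I--III. Section \ref{sec:ex} contains the counterexamples, and Section \ref{sec:concl} concludes.

\textbf{Notations.} We write $|x|$ for the Euclidean norm, $|x|_{\setS}$ for the distance from $x$ to $\setS$, $\|u\|$ for the essential supremum of $|u(t)|$ over $t\geq0$, and $\Id$ for the identity. Sets to which a distance is taken are understood to be nonempty. The classes $K$, $K_\infty$ and $KL$ have their usual meaning. An extended class $K_\infty$ function is an increasing homeomorphism of $\R$ that fixes $0$. Unless stated otherwise, $i$ ranges over $\{1,2\}$ and $k$ over $\{1,\ldots,r\}$.

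\section{Input-to-State Safety with High Relative Degree}\label{sec:issf}

This section recalls the framework of \cite{lyu2}.

\subsection{Safety and Stability Notions}

Consider the interconnection
\begin{equation}\label{eq:sys}
\dot x_1=f_1(x_1,x_2,u_1),\quad \dot x_2=f_2(x_1,x_2,u_2)
\end{equation}
with state $x=(x_1,x_2)\in\R^{n_1}\times\R^{n_2}=\R^n$, locally Lipschitz $f_i$, and a measurable, essentially bounded input $u=(u_1,u_2)$. The solution $x(t)$ with $x(0)=x_0$ has a maximal interval of existence $I(x_0,u)\subseteq\R_{\geq0}$. The safe set is
\[
\setS_0=\{x: h_1(x_1)\geq0,\ h_2(x_2)\geq0\}.
\]
As in \cite{lyu2}, $J(x_0,u)$ denotes the maximal interval on which $|x(t)|_{\R^n\setminus\setS_0}$ is finite.

A set, possibly depending on $\|u\|$, is \emph{robustly forward invariant} if, for every $u$, each solution that starts in it remains in it throughout $I(x_0,u)$.

\begin{definition}[ISSf]\label{def:issf}
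System (\ref{eq:sys}) is ISSf on $\setS_0$ if there are class $K_\infty$ functions $\chi_1,\chi_2$ such that, for every $u$, the set $\{x:h_i(x_i)\geq-\chi_i(\|u\|),\ i=1,2\}$ contains all solutions that start in a specified subset $\X$ of it.
\end{definition}

\begin{definition}[Set-ISS]
System (\ref{eq:sys}) is ISS with respect to a closed set $\setS$ if it is forward complete and there are $\beta_0$ of class $KL$ and $\gamma_0$ of class $K$ such that $|x(t)|_{\setS}\leq\beta_0(|x_0|_{\setS},t)+\gamma_0(\|u\|)$ for all $x_0$, $u$ and $t\geq0$.
\end{definition}

\subsection{Barrier Functions}

Given extended class $K_\infty$ functions $\alpha_{i,k}$, let
\begin{equation}\label{eq:chain}
\eta_{i,0}=h_i,\quad \eta_{i,k}=\dot\eta_{i,k-1}+\alpha_{i,k}(\eta_{i,k-1}),
\end{equation}
where the dot is the derivative along (\ref{eq:sys}). The function $h_i$ is an \emph{ISSf-BF with relative degree $r$} if $\eta_{i,0},\ldots,\eta_{i,r-1}$ are $C^1$ functions of $x_i$ and
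\begin{equation}\label{eq:bf}
\eta_{i,r}\geq\phi_i(h_{3-i}(x_{3-i}))-\gamma_i(|u_i|)
\end{equation}
for all states and input values, where $\phi_i$ is of extended class $K_\infty$ and $\gamma_i$ is of class $K_\infty$. Smoothness is used below only to make $\eta_{i,k-1}(x_i(t))$ locally absolutely continuous. Put
\[
\setS_{i,k-1}=\{x:\eta_{i,k-1}(x_i)\geq0\},\quad \setS=\bigcap_{i,k}\setS_{i,k-1}.
\]
Following the standing convention of \cite{lyu2}, ISSf-BFs are \emph{global}: $\eta_{i,k-1}\to-\infty$ as $|x|_{\setS_{i,k-1}}\to\infty$, and $\eta_{i,k-1}\to+\infty$ as $|x|_{\R^n\setminus\setS_{i,k-1}}\to\infty$.

The \emph{constraint violation}
\[
W(x)=\sum_{i,k}\max\{0,-\eta_{i,k-1}(x_i)\}
\]
vanishes exactly on $\setS$. It is the function called $V$ in \cite[Appendix IV]{lyu2}. We call it \emph{comparable with the distance} if there are class $K_\infty$ functions $\psi_1,\psi_2$ such that
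\begin{equation}\label{eq:dist}
\psi_1(|x|_{\setS})\leq W(x)\leq\psi_2(|x|_{\setS}),\quad\forall x\in\R^n.
\end{equation}

\begin{remark}\label{rem:dist}
In \cite[Appendix II-B]{lyu2}, bounds of this form are derived from the nondecreasing functions $\inf_{|x|_{\setS}\geq s}W(x)$ and $\sup_{|x|_{\setS}\leq s}W(x)$. That argument is valid when $\setS_0$ is compact. In this case $\setS$ is compact and $W$ is radially unbounded, so the first function is positive for $s>0$ and unbounded, while the second is finite and tends to $0$ with $s$. Condition (\ref{eq:dist}) also holds when the $\eta_{i,k-1}$ form an affine coordinate system, as in the pendulum example of \cite{lyu2}, since $W$ is then the $\ell^1$ distance to $\setS$ in those coordinates. In general it can fail; see Section \ref{sec:ex}.
\end{remark}

\section{Small-Gain Theorem}\label{sec:sg}

Fix an extended class $K_\infty$ function $\sigma$, and write $\rho=\Id+\sigma$ and
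\[
A_{i,k}=(\rho\circ\alpha_{i,k}^{-1})\circ\cdots\circ(\rho\circ\alpha_{i,r}^{-1}).
\]
The gains and thresholds of \cite{lyu2}, with a free parameter $s\geq0$ in place of $\|u\|$, are
\begin{align}
\hat\phi_{i,k}&=A_{i,k}\circ\rho\circ\phi_i,\nonumber\\
\hat\gamma_{i,k}(s)&=-A_{i,k}\circ(\Id+\sigma^{-1})(-\gamma_i(s)),\nonumber\\
d_{i,k-1}(s)&=\min\{\hat\phi_{i,k}(-\hat\gamma_{3-i,1}(s)),\,-\hat\gamma_{i,k}(s)\},\label{eq:d}
\end{align}
and the small-gain condition is
\begin{equation}\label{eq:sg}
|\hat\phi_{1,1}\circ\hat\phi_{2,1}(a)|<|a|,\quad\forall a\neq0.
\end{equation}
Each $-d_{i,k-1}$ is a maximum of two class $K_\infty$ functions, and hence is of class $K_\infty$. The sets
\[
\C(s)=\{x:\eta_{i,k-1}(x_i)\geq d_{i,k-1}(s)\text{ for all }i,k\}
\]
therefore grow with $s$, starting from $\C(0)=\setS$. The invariant set of \cite{lyu2} is $\C(\|u\|)$. We also need the class $K_\infty$ function
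\[
\lambda(s)=-\sum_{i,k}d_{i,k-1}(s).
\]

\subsection{Comparison with a Shrinking Set}

Complete each list of thresholds by
\begin{equation}\label{eq:dr}
d_{i,r}(s)=\phi_i(d_{3-i,0}(s))-\gamma_i(s).
\end{equation}
This is the lower bound that (\ref{eq:bf}) gives for $\eta_{i,r}$ when $x\in\C(s)$ and $|u|\leq s$. The first lemma says that, for such inputs, $\eta_{i,k-1}$ has a positive derivative on the face of $\C(s)$ where it equals its threshold. It is the only place where (\ref{eq:sg}) is used.

\begin{lemma}\label{lem:strict}
If (\ref{eq:sg}) holds, then for every $s>0$,
\begin{equation}\label{eq:mu}
\mu(s):=\min_{i,k}\big\{d_{i,k}(s)-\alpha_{i,k}(d_{i,k-1}(s))\big\}>0.
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} See Appendix I. \hfill$\Box$
\vskip5pt

Now let $s$ decrease towards $\|u\|$ so slowly that no threshold rises faster than $\mu(s)/2$. A face can then never catch up with a solution, which gives the second lemma.

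\begin{lemma}\label{lem:shrink}
Suppose that (\ref{eq:chain}) and (\ref{eq:bf}) hold, and that (\ref{eq:mu}) holds for all $s>0$. Then there is a class $KL$ function $\beta$ with $\beta(s,0)=s$ such that, for all $s\geq0$, $x_0\in\C(s)$ and $u$,
\begin{equation}\label{eq:main}
x(t)\in\C\big(\max\{\beta(s,t),\|u\|\}\big),\quad\forall t\in I(x_0,u).
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} See Appendix II. \hfill$\Box$

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $h_1,h_2$ be global ISSf-BFs for system (\ref{eq:sys}), satisfying (\ref{eq:chain}) and (\ref{eq:bf}), and let (\ref{eq:sg}) hold. Then:
\begin{enumerate}
\item[(i)] $I(x_0,u)=J(x_0,u)$, and $|x(t)|_{\setS_0}$ is bounded on this interval. In particular, the system is forward complete if $\setS_0$ is compact.
\item[(ii)] The set $\C(\|u\|)$ is robustly forward invariant, and the system is ISSf on $\setS_0$ with $\X=\C(\|u\|)$.
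\item[(iii)] There is a class $KL$ function $\tilde\beta$ such that, for all $x_0$, $u$ and $t\in I(x_0,u)$,
\begin{equation}\label{eq:W}
W(x(t))\leq\max\{\tilde\beta(W(x_0),t),\lambda(\|u\|)\}.
\end{equation}
If, moreover, $J(x_0,u)=\R_{\geq0}$ for all $x_0,u$ and (\ref{eq:dist}) holds, then the system is ISS with respect to $\setS$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} See Appendix III. \hfill$\Box$
\vskip5pt

\begin{remark}[Relation to the Original Statement]
Part (ii) is exactly part (ii) of \cite[Theorem 2]{lyu2}.

The identity in (i) is part (i) of that theorem, and it is immediate from the definition of $J$. What \cite[Appendix IV-A]{lyu2} really establishes is the bound on $|x(t)|_{\setS_0}$, so we include it. One might read the identity as saying that a solution can be continued as long as its distance to the unsafe region stays bounded. Section \ref{sec:escape} shows that this is false.

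Part (iii) has one hypothesis that the printed statement lacks, namely (\ref{eq:dist}). The proof in \cite[Appendix IV-C]{lyu2} arrives at an ISS estimate for $W$, as we do in (\ref{eq:W}) without that hypothesis. Its last line converts the estimate into one for $|x|_{\setS}$ by the argument recalled in Remark \ref{rem:dist}. Section \ref{sec:noiss} shows that the printed statement is false, so (\ref{eq:dist}) cannot simply be dropped.
\end{remark}

\begin{remark}[Comparison with Existing Proofs]
The proof in \cite{lyu2} derives a $KL$ estimate for each of the $2r$ links in (\ref{eq:chain}) and propagates these estimates around the loop. It then needs \cite[Proposition 1]{tan} for invariance and \cite[Lemma A.1]{jtp} for convergence. The theorem of \cite{wang} covers more general networks, but a proof through it would also begin with $2r$ trajectory estimates and would contain the induction of that paper. The Lyapunov method \cite{jmw,drw,lyu1} requires a $C^1$ or locally Lipschitz scaling, a generalized derivative of a maximum or minimum, and a final comparison argument. Appendices I--III use none of these steps and rely on no result from the stability or safety literature.
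\end{remark}

\begin{remark}[Origin of the Ideas]
Nested sets along a path of strict decay are the level sets of the max-type Lyapunov functions of \cite{jmw,drw,rrd}. Reparametrizations of such paths are used in \cite{kawan}. For $k=1$, formula (\ref{eq:d}) is an instance of the operator $Q$ of \cite{kj,wang}. The first-contact argument is classical and is used for fixed level sets in \cite{sw,lyu1}. Obtaining a $KL$ function by separation of variables is also standard \cite{lsw}, and inequality (\ref{eq:weak}) is the signed version, given in \cite{lyu2}, of an inequality of \cite{jtp}. Our proof needs (\ref{eq:sg}) only for $a<0$, a feature already present in \cite{wang}. What is added here is Lemma \ref{lem:strict}, together with a choice of speed that lets the merely continuous thresholds (\ref{eq:d}) be used as they stand.
\end{remark}

The cascade result \cite[Corollary 1]{lyu2} follows in the same way, with the same correction.

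\begin{corollary}\label{cor}
If (\ref{eq:bf}) holds with $\phi_2\equiv0$, then Theorem \ref{thm:main} remains valid, with (\ref{eq:sg}) automatically satisfied and $d_{2,k-1}=-\hat\gamma_{2,k}$.
\end{corollary}

\noindent\textbf{Proof.} Each $-d_{i,k-1}$ is still of class $K_\infty$, and (\ref{eq:both}) holds because its left side is zero. Apart from these two facts, the appendices use only that $\phi_i$ is continuous, nondecreasing and zero at zero. \hfill$\Box$

\section{Illustrative Examples}\label{sec:ex}

This section shows why parts (i) and (iii) are stated as they are. Let $x_i=(p_i,q_i,z_i)\in\R^3$ and $v_i=q_i-z_ip_i$. The map $(p_i,q_i,z_i)\mapsto(p_i,v_i,z_i)$ and its inverse are polynomial. Hence, for any polynomial $g$, the equations
\begin{equation}\label{eq:ex}
\begin{aligned}
\dot p_i&=-p_i+v_i,\\
\dot v_i&=-v_i+\tfrac14p_{3-i}+u_i,\\
\dot z_i&=g(p_i,z_i)
\end{aligned}
\end{equation}
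define a polynomial system of the form (\ref{eq:sys}) in the state $x$.

\subsection{Verification of the Hypotheses}

Take $r=2$, $h_i=p_i$ and $\alpha_{i,k}=\Id$. Then $\eta_{i,1}=v_i$ and $\eta_{i,2}=p_{3-i}/4+u_i$, so (\ref{eq:bf}) holds with $\phi_i=\Id/4$ and $\gamma_i=\Id$. With $\sigma=\Id/2$,
\[
\hat\phi_{i,1}(a)=(3/2)^3a/4=27a/32,
\]
and (\ref{eq:sg}) holds. The functions $\eta_{i,0}$ and $\eta_{i,1}$ are affine with slope one in $p_i$ and $q_i$, respectively. Thus the distances from $x$ to $\setS_{i,k-1}$ and to its complement are at most $|\eta_{i,k-1}(x_i)|$, and the ISSf-BFs are global.

For $u\equiv0$ and any $g$, the first two equations of (\ref{eq:ex}) have the solution
\begin{equation}\label{eq:sol}
p_i(t)=-e^{-t/2},\quad v_i(t)=-\tfrac12e^{-t/2},\quad i=1,2.
\end{equation}

\subsection{Failure of Set-ISS without the Distance Bounds}\label{sec:noiss}

Let $g(p,z)=z$. Then (\ref{eq:ex}) is linear in $(p,v,z)$, so the system is forward complete and meets every hypothesis of \cite[Theorem 2(iii)]{lyu2}. Along (\ref{eq:sol}) with $z_i(t)=e^t$,
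\[
q_i(t)=v_i(t)+z_i(t)p_i(t)\leq-e^{t/2}.
\]
Every point of $\setS$ satisfies $p_1\geq0$ and $q_1\geq z_1p_1$, and so has $z_1\leq0$ or $q_1\geq0$. Consequently,
\[
|x(t)|_{\setS}\geq\min\{e^t,e^{t/2}\}\to\infty
\]
although $u\equiv0$. The system is not ISS with respect to $\setS$. Meanwhile $W(x(t))=3e^{-t/2}\to0$, in agreement with (\ref{eq:W}).

\subsection{Finite Escape near the Safe Set}\label{sec:escape}

Let $g(p,z)=-pz^3$. A solution that stays in $\setS_0$ cannot escape in finite time, since $|z_i|$ is nonincreasing there and $(p,v)$ obeys a linear equation. However, along (\ref{eq:sol}) with $z_i(0)=1$,
\[
z_i(t)=(4e^{-t/2}-3)^{-1/2},
\]
which escapes at $t=2\ln(4/3)$. Up to that time, the distance to the unsafe region is zero and the distance to $\setS_0$ is at most $\sqrt2$. Bounds on these two distances therefore do not ensure that a solution can be continued.

\section{Conclusions}\label{sec:concl}

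The small-gain theorem of \cite{lyu2} was reduced to a strict inequality between consecutive thresholds and one first-contact argument. Safety, invariance and the ISS estimate for the constraint violation hold under the original hypotheses, for as long as the solution exists. ISS in the Euclidean distance was proved for forward complete systems satisfying (\ref{eq:dist}), and it can fail when (\ref{eq:dist}) is omitted.

\section*{Appendix I: Proof of Lemma \ref{lem:strict}}

We begin with two elementary facts. First, with $j=3-i$,
\begin{equation}\label{eq:both}
\hat\phi_{i,1}\circ\hat\phi_{j,1}(a)\geq a,\quad\forall a<0.
\end{equation}
For $i=1$ this follows from (\ref{eq:sg}). For $i=2$, apply the case $i=1$ at the point $\hat\phi_{1,1}(a)<0$ and cancel the outer, strictly increasing $\hat\phi_{1,1}$. Second, for all real $a$ and $b$,
\begin{equation}\label{eq:weak}
a+b\geq\min\{\rho(a),(\Id+\sigma^{-1})(b)\},
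\end{equation}
because either $b\geq\sigma(a)$ or $a>\sigma^{-1}(b)$.

Fix $s>0$ and omit it from the notation. Increasing maps commute with minima, so (\ref{eq:d}) gives
\begin{equation}\label{eq:rec}
d_{i,k-1}=\rho\circ\alpha_{i,k}^{-1}(d_{i,k}),\quad k<r.
\end{equation}
Apply (\ref{eq:weak}) to (\ref{eq:dr}), and then insert the definition of $d_{j,0}$:
\begin{align*}
A_{i,1}(d_{i,r})
&\geq\min\{\hat\phi_{i,1}(d_{j,0}),\,-\hat\gamma_{i,1}\}\\
&=\min\{\hat\phi_{i,1}\circ\hat\phi_{j,1}(-\hat\gamma_{i,1}),\,
\hat\phi_{i,1}(-\hat\gamma_{j,1}),\,-\hat\gamma_{i,1}\}\\
&=d_{i,0}.
\end{align*}
The last equality holds because, by (\ref{eq:both}), the first entry is at least the third.

Write $A_{i,1}=B\circ\rho\circ\alpha_{i,r}^{-1}$, where $B$ is the composition of the first $r-1$ factors. By (\ref{eq:rec}), $d_{i,0}=B(d_{i,r-1})$. Cancelling the strictly increasing map $B$ shows that (\ref{eq:rec}) also holds for $k=r$, with $\leq$ in place of equality. Finally, $d_{i,k}<0$ for every $k$, and $\rho(a)<a$ for $a<0$. Hence
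\[
d_{i,k-1}\leq\rho\big(\alpha_{i,k}^{-1}(d_{i,k})\big)<\alpha_{i,k}^{-1}(d_{i,k}),\quad k=1,\ldots,r.
\]
Applying $\alpha_{i,k}$ gives (\ref{eq:mu}). \hfill$\Box$

\section*{Appendix II: Proof of Lemma \ref{lem:shrink}}

\textbf{Step 1: Choice of the speed.} Since $\mu$ is continuous and positive on $(0,\infty)$, we may define
\[
G(s)=\ln s+\int_1^{\lambda(s)}\frac{2\,\mathrm{d}\xi}{\mu(\lambda^{-1}(\xi))},\quad s>0.
\]
As the sum of $\ln s$ and a continuous increasing function, $G$ is an increasing homeomorphism of $(0,\infty)$ onto $\R$. Therefore
\[
\beta(s,t)=G^{-1}(G(s)-t),\quad\beta(0,t)=0
\]
defines a class $KL$ function with $\beta(s,t)\leq\beta(s,0)=s$.

Let $x_0\in\C(s)$, fix $s'>s$, and put
\[
\ell(t)=\max\{\beta(s',t),\|u\|\}.
\]
This function is positive, continuous and nonincreasing, and $G\circ\ell$ decreases at rate at most one. Dropping the logarithm and bounding the integrand from below, we get, for $0\leq t<\tau$,
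\[
\tau-t\geq G(\ell(t))-G(\ell(\tau))
\geq\frac{2\,[\lambda(\ell(t))-\lambda(\ell(\tau))]}{\max_{[t,\tau]}\mu\circ\ell}.
\]
The bracket is the sum of the nonnegative increments of the $2r$ thresholds. Thus each of them satisfies
\begin{equation}\label{eq:slow}
\frac{d_{i,k-1}(\ell(\tau))-d_{i,k-1}(\ell(t))}{\tau-t}
\leq\frac12\max_{[t,\tau]}\mu\circ\ell.
\end{equation}

\textbf{Step 2: No first contact.} The gaps
\[
e_{i,k}(t)=\eta_{i,k-1}(x_i(t))-d_{i,k-1}(\ell(t))
\]
are continuous on $I(x_0,u)$, and they are positive at $t=0$ because $\ell(0)>s$. Suppose that one of them vanishes. Let $\tau>0$ be the first time at which this happens, and fix $(i,k)$ with $e_{i,k}(\tau)=0$. Put $y(t)=\eta_{i,k-1}(x_i(t))$ and
\[
w(t)=
\begin{cases}
\eta_{i,k}(x_i(t)),&k<r,\\
\phi_i(h_{3-i}(x_{3-i}(t)))-\gamma_i(\|u\|),&k=r.
\end{cases}
\]
By (\ref{eq:chain}) and (\ref{eq:bf}), for almost all $t$,
\begin{equation}\label{eq:y}
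\dot y(t)\geq w(t)-\alpha_{i,k}(y(t)).
\end{equation}
Since $x(\tau)\in\C(\ell(\tau))$ and $\|u\|\leq\ell(\tau)$, we have $w(\tau)\geq d_{i,k}(\ell(\tau))$ in both cases. Also $y(\tau)=d_{i,k-1}(\ell(\tau))$. The right side of (\ref{eq:y}), which is continuous in $t$, is therefore at least $\mu(\ell(\tau))$ at $t=\tau$. Averaging (\ref{eq:y}) over $[t,\tau]$ and subtracting (\ref{eq:slow}) yields
\[
\liminf_{t\uparrow\tau}\frac{e_{i,k}(\tau)-e_{i,k}(t)}{\tau-t}
\geq\frac12\mu(\ell(\tau))>0.
\]
This is impossible, because $e_{i,k}(t)>0=e_{i,k}(\tau)$ for $t<\tau$.

Hence $x(t)\in\C(\ell(t))$ on $I(x_0,u)$. Letting $s'\downarrow s$ at fixed $t$ gives (\ref{eq:main}), by continuity of $\beta(\cdot,t)$ and of the thresholds. \hfill$\Box$

\section*{Appendix III: Proof of Theorem \ref{thm:main}}

\setcounter{subsection}{0}

By Lemmas \ref{lem:strict} and \ref{lem:shrink}, (\ref{eq:main}) holds. Let $\nu=\min_{i,k}(-d_{i,k-1})$, which is of class $K_\infty$. Directly from the definitions,
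\[
W(x)\leq\nu(s)\ \Rightarrow\ x\in\C(s)\ \Rightarrow\ W(x)\leq\lambda(s).
\]
Taking $s=\nu^{-1}(W(x_0))$ in (\ref{eq:main}) therefore gives (\ref{eq:W}), with
\[
\tilde\beta(a,t)=\lambda\big(\beta(\nu^{-1}(a),t)\big).
\]

\subsection{Proof of (i)}

The distance $|x(t)|_{\R^n\setminus\setS_0}$ is defined and finite exactly when $x(t)$ is defined, so $I(x_0,u)=J(x_0,u)$. By (\ref{eq:W}), $h_1$ and $h_2$ are bounded from below along the solution. As they are global, $|x(t)|_{\setS_{1,0}}$ and $|x(t)|_{\setS_{2,0}}$ are bounded. Since $\setS_0$ is a product set,
\[
|x|_{\setS_0}^2=|x|_{\setS_{1,0}}^2+|x|_{\setS_{2,0}}^2,
\]
and $|x(t)|_{\setS_0}$ is bounded too. If $\setS_0$ is compact, then the solution is bounded and so exists for all $t\geq0$.

\subsection{Proof of (ii)}

Take $s=\|u\|$ in (\ref{eq:main}). Since $\beta(s,t)\leq s$, a solution starting in $\C(\|u\|)$ stays there. In particular $h_i(x_i(t))\geq d_{i,0}(\|u\|)$, which is Definition \ref{def:issf} with $\chi_i=-d_{i,0}$ and $\X=\C(\|u\|)$.

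\subsection{Proof of (iii)}

Estimate (\ref{eq:W}) was proved above. If $J(x_0,u)=\R_{\geq0}$ for all $x_0,u$, then the system is forward complete by (i). Combining (\ref{eq:W}) with (\ref{eq:dist}) gives
\[
|x(t)|_{\setS}\leq\psi_1^{-1}\big(\tilde\beta(\psi_2(|x_0|_{\setS}),t)\big)+\psi_1^{-1}\big(\lambda(\|u\|)\big)
\]
for all $t\geq0$, which is ISS with respect to $\setS$. \hfill$\Box$

\end{document}
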